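# Normality up to a logarithmic margin in the toric homogeneous Markov chain model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the toric homogeneous Markov chain (THMC) model on $S\ge3$ states for words of length $T\ge3$. Without initial parameters and self-loops, its semigroup is known to be normal for three states and to have holes for four. We show that normality can fail only in a thin layer. For the model without initial parameters, with or without self-loops, every hole lies within $\ell_\infty$-distance $O(\min\{\log T,\log^2S\})$ of the boundary of the cone. Some margin is necessary: for infinitely many $S$ and $T$, the model without self-loops has holes in the interior of its cone. Two further results also hold with initial parameters. If a word contains every allowed transition at least $C\log^2T$ times, then adding it fills every hole, and adding it to two data sets with equal sufficient statistics makes them connected by moves of degree at most two. Such words exist for $T\ge C'S^2\log^2S$. All constants are absolute.

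**Keywords:** toric homogeneous Markov chains, semigroups, holes, toric ideals, discrepancy

## 1 Introduction

Let $X_1,\dots,X_T$ be a Markov chain on the states $[S]=\{1,\dots,S\}$. If its transition probabilities do not change with time, a word $w=s_1\cdots s_T$ has probability

$$P(w)=\pi_{s_1}\,p_{s_1s_2}\cdots p_{s_{T-1}s_T}.$$

The THMC model keeps this form, up to normalization, but does not require the rows of $(p_{ij})$ to sum to one. One may omit the initial parameters $\pi_i$, and one may forbid the self-loops $ii$. This gives four models.

The sufficient statistics of a sample of words are its transition counts, together with its initial counts if the $\pi_i$ are present. Exact goodness-of-fit tests explore the samples with given sufficient statistics by means of a Markov basis [5]. One therefore wants to know which vectors occur as sufficient statistics, and which moves connect the samples that share them.

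Takemura and Hara found Markov bases for two states [9,18], and for $T=3$ with initial parameters [18]. Haws, Martín del Campo and Yoshida [11] studied the semigroups of the four models. For three states, without initial parameters and self-loops, Haws, Martín del Campo, Takemura and Yoshida [10] determined the facets of the cone, proved normality, and deduced that the Markov degree is at most six. Norén [17] lowered this bound to two and showed that degree two does not suffice for four states. Further binomial relations for homogeneous chains appear in [6].

Normality also fails for four states. For instance, when $T=5$, the average of the count vectors of $12121$ and $34343$ is a lattice point which no word realizes. The paper [10] closes by asking for conditions that impose normality when $S\ge4$.

We give such a condition for all $S\ge3$ and $T\ge3$. Consider the model without initial parameters. Let $A^T$ be its design matrix, $C^T$ the cone over the columns, and $\mathbf 1$ the all-ones vector. Theorem 4.1 shows that every integer vector $x$ whose sum is divisible by $T-1$ satisfies

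$$x-\kappa\mathbf 1\in C^T\ \Longrightarrow\ x\in\mathbb NA^T\ \Longrightarrow\ x\in C^T,\qquad \kappa=O(\min\{\log T,\log^2S\}).$$

In other words, if a directed multigraph decomposes fractionally into walks with $T-1$ steps after $\kappa$ copies of each allowed arc are set aside, then divisibility suffices for an exact decomposition. The first bound on $\kappa$ is independent of the number of states, and the second is independent of the length. Neither involves the sample size. We do not describe the holes inside the margin, but Proposition 4.3 shows that they can lie in the interior of the cone and have arbitrarily large entries.

Our other two theorems hold for all four models. They concern a single word $w^*$ containing every allowed transition at least $C\log^2T$ times, which exists once $T\ge C'S^2\log^2S$. Adding $w^*$ fills every hole (Theorem 4.2). Moreover, if $I$ is the toric ideal and $J$ is generated by its binomials of degree at most two, then

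$$I=(J:p_{w^*})$$

(Theorem 5.4). Thus, for long words, the three-state theorems of [10] and [17] hold on any number of states after one observation is added.

For any fixed matrix, some translate of the cone is free of holes [14], but general bounds on the translation involve the dimension and the determinants of the matrix [1]. Our proof instead halves all walks repeatedly and rounds their midpoints by the method of Beck and Fiala [2,13]. The logarithmic number of rounds is in the spirit of Karmarkar and Karp [12]. The main new step is Lemma 3.3, which repairs each round at a constant cost per transition. Enlarging a fiber so that simple moves connect it is an established idea; see [4], and [16] for the Ising model.

Section 2 fixes notation, and Section 3 proves the rounding theorem. We apply it to the semigroup in Section 4 and adapt the method to the toric ideal in Section 5. Section 6 discusses what remains open.

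## 2 Notation

Throughout, $S\ge3$, $T\ge3$ and $L=T-1$. We write $\log$ for the logarithm to base two. All constants implied by $O(\cdot)$ are absolute.

The set $E$ of allowed transitions consists either of all ordered pairs of states or of all ordered pairs of distinct states. An *$\ell$-walk* is a sequence $s_0\cdots s_\ell$ whose $\ell$ transitions lie in $E$. A *word* is an $L$-walk. The vector of transition counts of a walk $w$ is $a(w)\in\mathbb N^E$. Inequalities between vectors are coordinatewise. For a number $c$, we abbreviate $x+c\mathbf 1$ to $x+c$.

### 2.1 Design matrices, holes and moves

Without initial parameters, the design matrix $A^T$ has a column $a(w)$ for each word $w$. With initial parameters, we append to this column the unit vector $e_s$ of the first state of $w$. In either case $C^T=\operatorname{cone}(A^T)$. Following [19], a *hole* is a point of $\mathbb ZA^T\cap C^T$ outside $\mathbb NA^T$. The semigroup is normal when it has no holes.

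A *fiber* consists of all multisets of words with a given sum of columns. A *move of degree $k$* replaces $k$ words by $k$ words without leaving the fiber. The toric ideal $I\subset\mathbb C[p_w]$ is generated by the binomials $p^U-p^V$ with $U,V$ in a common fiber. Let $J$ be generated by those of degree at most two. Then $p^U-p^V\in J$ exactly when moves of degree at most two connect $U$ and $V$ [4,5].

### 2.2 State graphs and weightings

A vector $x\in\mathbb N^E$ defines a directed multigraph on $[S]$, its *state graph*. For $x\in\mathbb R^E$ put $(\partial x)_i=\sum_jx_{ij}-\sum_jx_{ji}$. Note that $\partial\mathbf 1=0$. We use Euler's theorem in the following form.

**Lemma 2.1.** *Let $x\in\mathbb N^E$ satisfy $\partial x=e_s-e_t$. If the support of $x$ is connected and contains $s$, in particular if $x\ge1$, then $x=a(w)$ for a walk $w$ from $s$ to $t$.*

A *weighting* $\mu$ assigns nonnegative real weights to finitely many walks. Its *mass* is the sum of the weights. Multisets are the integer weightings. We extend functions of walks linearly, so that $a(\mu)=\sum_w\mu(w)a(w)$.

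The *endpoint matrix* $y(\mu)$ records, for each pair $(s,t)$, the weight of the walks from $s$ to $t$. Its row sums form the *start vector* $\alpha(\mu)$, and its column sums form the *end vector* $\beta(\mu)$. We have $\partial a(\mu)=\alpha(\mu)-\beta(\mu)$.

**Lemma 2.2.** *Let $\alpha',\beta'\in\mathbb R^S_{\ge0}$ both have sum $m$, and let $\alpha'-\beta'$ be integral. Their coordinates can be rounded up or down to give $\alpha,\beta\in\mathbb N^S$, both of sum $\lfloor m\rfloor$, with $\alpha-\beta=\alpha'-\beta'$.*

*Proof.* Round $\alpha'$ to a vector of sum $\lfloor m\rfloor$. The vector $\beta'$ has the same fractional parts, so we round it in the same way. ∎

## 3 Rounding points of the cone

In this section we replace a weighting of words by a multiset of words whose transition counts are only slightly larger.

### 3.1 Two tools

The first tool is a standard variant of the Beck–Fiala theorem [2,13].

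**Lemma 3.1.** *Let finitely many vectors $\varphi_j$ satisfy $\|\varphi_j\|_1\le t$, and give them weights $\mu_j\ge0$. Suppose that the indices are partitioned into classes of integer total weight. Then each $\mu_j$ can be rounded up or down to an integer $\tilde\mu_j$ so that every class keeps its weight and*

$$\Big\|\sum_j(\tilde\mu_j-\mu_j)\varphi_j\Big\|_\infty\le2t.$$

*Proof.* Let $F$ be the set of indices whose current weight is not an integer, and suppose $F\ne\emptyset$. A class meeting $F$ does so at least twice, so at most $|F|/2$ classes meet $F$. Call a coordinate $r$ active if $\sum_{j\in F}|\varphi_j(r)|>2t$. Fewer than $|F|/2$ coordinates are active.

Hence some nonzero change of the weights in $F$ preserves all class weights and all active coordinates of $\sum\mu_j\varphi_j$. Move in this direction until another weight becomes an integer, and repeat. A coordinate changes only while it is inactive, and its total change is then at most $2t$. ∎

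A *connector* is a $2$-walk. To *redirect* the start of a walk with at least two steps is to replace its first two transitions by a connector from a prescribed state. The end is redirected similarly.

**Lemma 3.2.** *Suppose that connectors with prescribed endpoints are requested one at a time, and that some may be discarded along the way. Suppose that, at all times, each state is the first state of at most $M$ of them and the last state of at most $M$. Then they can be chosen so that their total transition counts are always $O(1+M/S)$.*

*Proof.* Put $h=\lfloor6M/S\rfloor+1$. We use each transition at most $h$ times in each of the two positions. A new connector from $s$ to $t$ has at least $S-2\ge S/3$ possible middle states. Our rule excludes at most $2M/h<S/3$ of them. ∎

### 3.2 Halving the walks

Let $w=s_0\cdots s_\ell$ with $\ell\ge4$. Its *core* is the walk $s_2\cdots s_{\ell-2}$, and its *rim* consists of the other four transitions. Define

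$$\psi(w)=\big(e_{(s_0,s_\ell)},\ e_{(s_2,s_{\ell-2})},\ \text{transition counts of the rim}\big)\in\mathbb R^{S^2}\times\mathbb R^{S^2}\times\mathbb R^E.$$

Let $\nu$ be a weighting of $\ell$-walks and let $w$ lie in its support. For $\ell\ge4$, let $\psi_\nu(w)$ be the $\nu$-average of $\psi$ over the walks with the same endpoints as $w$. For $\ell\le3$, put $\psi_\nu(w)=a(w)$. In both cases $\|\psi_\nu(w)\|_1\le6$, and rescaling $\nu$ does not change $\psi_\nu$.

We say that a multiset $W$ is *$\Delta$-close* to $\nu$ if it is supported within the support of $\nu$, has the same mass as $\nu$, and satisfies

$$\|\psi_\nu(W)-\psi_\nu(\nu)\|_\infty\le\Delta.$$

**Lemma 3.3.** *Let $\ell\ge4$, and let $W$ be $\Delta$-close to a weighting $\nu$ of $\ell$-walks. Then there is a weighting $\nu^*$ of $\ell$-walks with*

$$y(\nu^*)=y(W),\qquad a(\nu^*)\le a(\nu)+13\Delta.$$

*Proof.* Write $y(W)-y(\nu)=\delta^+-\delta^-$, where $\delta^+$ and $\delta^-$ are nonnegative with disjoint supports. When $y(\nu)_{st}>0$, let $\nu_{st}$ be the restriction of $\nu$ to the walks from $s$ to $t$, scaled to mass one. Put

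$$\nu^\pm=\sum_{s,t}\delta^\pm_{st}\,\nu_{st}.$$

These two weightings have equal mass, and $\nu^-\le\nu$. Closeness says that $\|\psi(\nu^+)-\psi(\nu^-)\|_\infty\le\Delta$. In particular, every entry of $y(\nu^+)=\delta^+$ is at most $\Delta$.

We match the weight of $\nu^+$ with the weight of $\nu^-$. From each matched pair $(w^+,w^-)$ we build an $\ell$-walk with the endpoints of $w^+$ and the core of $w^-$. This is done in two stages.

First, for each pair $(f,g)$, match as much weight as possible between walks whose cores go from $f$ to $g$. For such a pair of walks, attach the rim of $w^+$ to the core of $w^-$. By the second block of $\psi$, at most $\Delta$ of the weight of $\nu^-$ remains for each $(f,g)$.

Second, match the remaining weight arbitrarily. Join the core of $w^-$ to the endpoints of $w^+$ by two connectors. For each connector, spread the weight uniformly over the middle states different from its two ends.

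Let $\nu^{\rm new}$ be the resulting weighting, and put $\nu^*=\nu-\nu^-+\nu^{\rm new}$. Then $y(\nu^*)=y(W)$. The cores of $\nu^{\rm new}$ are exactly those of $\nu^-$. The rims used in the first stage are part of the rims of $\nu^+$, so their counts exceed those of the rims of $\nu^-$ by at most $\Delta$.

In the second stage, a given state is the first state of $w^+$ for weight at most $S\Delta$. The same bound holds for the last state of $w^+$ and for each end of the core of $w^-$. Hence each of the four new transitions equals a given element of $E$ with weight at most $S\Delta/(S-2)\le3\Delta$. The total increase is at most $\Delta+12\Delta$. ∎

**Proposition 3.4.** *Let $\ell\ge1$, and let $W$ be $\Delta$-close to a weighting $\nu$ of $\ell$-walks. Then each walk of $W$ can be replaced by an $\ell$-walk with the same endpoints so that the total transition counts are at most*

$$a(\nu)+13\Delta+364\log\ell.$$

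*For $\ell\le3$ no replacement is needed.*

*Proof.* We use induction on $\ell$. For $\ell\le3$, closeness gives $a(W)\le a(\nu)+\Delta$.

Let $\ell\ge4$, and take $\nu^*$ from Lemma 3.3. Cut each walk $w$ of $\nu^*$ into two halves $w',w''$ with $\lfloor\ell/2\rfloor$ steps each, separated by a middle transition if $\ell$ is odd. Let $\eta$ be the induced weighting of all the halves. Apply Lemma 3.1 to $\nu^*$ and the vectors

$$\varphi_w=\big(\psi_\eta(w')+\psi_\eta(w''),\ \text{counts of the middle transition}\big),$$

which have norm at most $13$. As classes we take the walks with given endpoints. They have integer weights because $y(\nu^*)=y(W)$.

We obtain a multiset with endpoint matrix $y(W)$. Its halves are $26$-close to $\eta$, and the counts of its middle transitions exceed those of $\nu^*$ by at most $26$. Replace the halves by the induction hypothesis. Their endpoints do not change, so they still fit together. The total counts are at most

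$$a(\nu^*)+26+13\cdot26+364\log(\ell/2)=a(\nu^*)+364\log\ell.\qquad∎$$

### 3.3 Rounding a weighting of words

To obtain a bound independent of $T$, we use the periodic shape of extremal words, which is familiar from the study of Viterbi sequences [15]. Put $\Lambda=S^4+S$.

**Lemma 3.5.** *Let $L\ge2\Lambda$. Every weighting of words has the same transition counts, start vector and end vector as a weighting of at most $2S^2$ words, each of which runs around a single simple cycle except in its first $\Lambda$ and last $\Lambda$ steps.*

*Proof.* For fixed endpoints $s,t$, consider the convex hull of the count vectors of the words from $s$ to $t$. Let $a(w)$ be a vertex. Write it as a simple path plus positive integer multiples of at most $S^2$ distinct simple cycles.

Suppose that two of these cycles $D,D'$, of lengths $q,q'$, have multiplicity greater than $S$. Then the vectors $a(w)\pm(q'a(D)-q\,a(D'))$ are nonnegative and have the same support as $a(w)$. By Lemma 2.1 they come from words from $s$ to $t$, which is impossible at a vertex.

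As $L\ge2\Lambda$, exactly one cycle $D$ has multiplicity greater than $S$. The path and the other cycles contribute at most $S^4$ steps. Remove all but one copy of $D$, realize the rest by a walk of at most $\Lambda$ steps, and reinsert the removed copies consecutively. This gives a word of the required shape with the same counts and endpoints.

Finally, Carathéodory's theorem reduces the number of words to $|E|+2S\le2S^2$. ∎

**Theorem 3.6.** *There is an absolute constant $C_0$ with the following property. Let $\mu$ be a weighting of words of integer mass $n$. Let $\alpha,\beta\in\mathbb N^S$ have sum $n$ and lie within $\ell_1$-distance $2S$ of $\alpha(\mu),\beta(\mu)$, respectively. Then there is a multiset $W$ of $n$ words with start vector $\alpha$, end vector $\beta$, and*

$$a(W)\le a(\mu)+C_0\min\{\log T,\log^2S\}.$$

*Proof.* For each of the values $K=\log T$ and $K=\log^2S$, we find $n$ words with counts at most $a(\mu)+O(K)$, whose start and end vectors are within $\ell_1$-distance $O(SK)$ of those of $\mu$. This suffices: redirecting $O(SK)$ starts and then $O(SK)$ ends produces $\alpha$ and $\beta$, and adds $O(K)$ to the counts by Lemma 3.2.

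*The bound $\log T$.* Apply Lemma 3.1 to $\mu$, with a single class. To a word $w$ from $s$ to $t$ assign the vector $(\psi_\mu(w),e_s,e_t)$. The resulting multiset is $16$-close to $\mu$, and its start and end vectors differ from those of $\mu$ by at most $16$ in each coordinate. Now apply Proposition 3.4.

*The bound $\log^2S$.* By the first bound we may assume $L\ge2\Lambda+2S$. We take $\mu$ as in Lemma 3.5 and proceed in three steps.

*Step 1: classes.* Fix $q\le S$. At most $2S^2$ words of $\mu$ have a cycle of length $q$. In any family of such cycles, some state lies on at least a fraction $q/S$ of them. A greedy choice therefore gives at most $1+(S/q)\ln(2S^2)$ states which meet all these cycles. Assign each word to a class $(z,q)$, where $z$ is a chosen state on its cycle. Summing over $q$, there are $O(S\log^2S)$ classes.

Scale the weights in each class so that its mass is rounded down to an integer. Call the result $\mu'$. Then $\mu''=\mu-\mu'$ has integer mass $n''=O(S\log^2S)$.

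*Step 2: rounding $\mu''$.* Round every entry of $a(\mu'')$ up, obtaining $g\in\mathbb N^E$. Then $|(\partial g)_i|\le n''+S$ for all $i$. By Euler's theorem, the state graph of $g$ splits into walks so that each state starts at most $n''+S+1$ of them and ends at most as many.

Join these walks into one by Lemma 3.2. This walk has at least $n''L$ steps, so we can cut $n''$ words from it. Their counts are at most $a(\mu'')+O(\log^2S)$. Their start and end vectors are within $\ell_1$-distance $2n''$ of those of $\mu''$.

*Step 3: rounding $\mu'$.* Write $L-2\Lambda=k_qq+r_q$ with $q\le r_q<2q$. A word $w$ of class $(z,q)$ consists, in order, of

- its first $\Lambda$ steps;
- fewer than $q$ steps along its cycle, ending at $z$;
- $k_q$ full turns from $z$ to $z$;
- fewer than $2q$ further steps along the cycle;
- its last $\Lambda$ steps.

Call the four parts other than the full turns the *frame* of $w$. Give the frame weight $\mu'(w)$, and give a single turn weight $k_q\mu'(w)$. For each $(z,q)$, the frames form a class of integer weight, and so do the turns.

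Keep the two $\Lambda$-walks of each frame as single pieces. Cut its other two parts, and also each turn, into pieces according to the binary expansion of the number of steps. Each frame or turn then has $O(\log S)$ pieces, and $O(\log S)$ lengths occur altogether. Let $\nu_\ell$ be the induced weighting of the pieces with $\ell$ steps.

To each frame or turn assign a vector with one block for each length $\ell$. This block is the sum of $(\psi_{\nu_\ell}(u),1)$ over its pieces $u$ with $\ell$ steps. Two more blocks record the first and last state of a frame, and are zero for a turn. These vectors have norm $O(\log S)$. Lemma 3.1 gives a multiset of frames and turns with the same class weights and with error $\Delta=O(\log S)$.

Let $W_\ell$ be the multiset of its pieces with $\ell$ steps. The mass of $W_\Lambda$ equals that of $\nu_\Lambda$, so $W_\Lambda$ is $\Delta$-close to $\nu_\Lambda$. For the other lengths, the masses differ by at most $\Delta$. If $W_\ell$ is nonempty, rescale $\nu_\ell$ to its mass. Then $W_\ell$ is $7\Delta$-close to the rescaled weighting. The rescaling increases $a(\nu_\ell)$ by at most $2\Delta$, because each of these pieces uses any transition at most twice.

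Apply Proposition 3.4 to each $W_\ell$. Each length costs $O(\log S)$, so the total counts are at most $a(\mu')+O(\log^2S)$. All pieces keep their endpoints, so the frames and turns can be reassembled. In the class $(z,q)$ there are exactly $k_q$ turns for each frame, and inserting them at $z$ gives $n-n''$ words. Their start and end vectors are within $\ell_1$-distance $S\Delta$ of those of $\mu'$. Together with Step 2, this completes the proof. ∎

## 4 Normality of the semigroup away from the boundary

Put

$$\kappa=\big\lceil C_0\min\{\log T,\log^2S\}\big\rceil+1.$$

**Theorem 4.1.** *Consider the THMC model without initial parameters, with or without self-loops, for any $S\ge3$ and $T\ge3$. Let $x\in\mathbb Z^E$ have sum divisible by $T-1$. If $x-\kappa\mathbf 1\in C^T$, then $x\in\mathbb NA^T$. In particular, every hole lies within $\ell_\infty$-distance $\kappa$ of the boundary of $C^T$.*

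*Proof.* Let $x$ have sum $NL$, and write $x-\kappa\mathbf 1=a(\mu)$. The mass $m$ of $\mu$ is less than $N$, and $\alpha(\mu)-\beta(\mu)=\partial x$ is integral. Lemma 2.2 gives $\alpha,\beta$ of sum $n=\lfloor m\rfloor$ with $\alpha-\beta=\partial x$.

Scale $\mu$ down to mass $n$. Its start and end vectors are now within $\ell_1$-distance $S+1$ of $\alpha$ and $\beta$. Theorem 3.6 gives a multiset $W$ of $n$ words with

$$a(W)\le x-1,\qquad\partial a(W)=\partial x.$$

By Lemma 2.1, $x-a(W)$ is the count vector of a closed walk with $(N-n)L$ steps. Cut this walk into $N-n$ words and add them to $W$. ∎

**Theorem 4.2.** *Consider any of the four THMC models. Let $w^*$ be a word containing every allowed transition at least $\kappa$ times, and let $b^*$ be its column. Then*

$$b^*+(\mathbb ZA^T\cap C^T)\subset\mathbb NA^T.$$

*Such a word exists whenever $T\ge C_1S^2\log S$, for an absolute constant $C_1$.*

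*Proof.* Represent a point of $\mathbb ZA^T\cap C^T$ by a weighting $\mu$. Its mass and its counts $x=a(\mu)$ are integral. With initial parameters, so is $\alpha(\mu)$.

Lemma 2.2 and Theorem 3.6 give a multiset $W$ of the same mass with $\partial a(W)=\partial x$ and $a(W)\le x+\kappa-1$. With initial parameters, we also have $\alpha(W)=\alpha(\mu)$. The vector $a(w^*)+x-a(W)$ is positive and has sum $L$. By Lemma 2.1 it comes from a word with the same endpoints as $w^*$. Adding this word to $W$ proves the inclusion.

If $L\ge\kappa|E|$, a suitable $w^*$ is obtained by repeatedly following an Euler tour of $E$. This inequality holds in the stated range, since $\kappa=O(\log T)$. ∎

### 4.1 Holes in the interior

The hole in Section 1 has a disconnected state graph. One might hope that large positive counts, or membership in the interior of the cone, would exclude holes. We show that they do not, even together. The construction combines Gomory's cyclic group problem [7] with a knapsack obstruction of the kind found in [3].

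**Proposition 4.3.** *Let $S\ge77$ be coprime to $30$, and let $L\ge S^2$ be a multiple of $S$. The model without initial parameters and self-loops has holes in the interior of $C^T$ whose entries are all arbitrarily large.*

*Proof.* Identify the states with $\mathbb Z/S$. The *shift* of a transition $ij$ is $j-i-1$. The transitions of shift zero form a cycle, and we call the others *chords*. The shifts in a word from $s$ to $t$ sum to $t-s$.

For any multiset $Y$ of at most $S$ chords, there is a word $w(Y)$ which starts at $0$ and has exactly these chords: reach each chord by following the cycle. Also, a vector $x\in\mathbb R^E$ is determined by its chord coordinates, by $\partial x$ and by its sum.

Define the *size* of a chord to be $-60$ times its shift, modulo $S$, and extend this additively to multisets. Chords of every size other than $0$ and $60$ exist. A word starting at $0$ is closed exactly when its chords have total size $0$. It ends at $-1$ exactly when they have total size $60$.

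For each chord $e$, choose a pair of chords $P_e$ of total size $60$ which contains $e$. Let $P$ be one of these pairs, and let $f$ be a chord of size $-60$. Let $B$ consist of three copies of a chord of size $15$, two copies of a chord of size $20$, four copies of a chord of size $12$, and one chord of size $-13$. Its total size is $120$.

No submultiset of $B$ has size $60$. Indeed, by passing to the complement we could assume that it omits the last chord. Its sizes would then sum to an integer between $0$ and $133$, hence to exactly $60$. But $15i+20j+12k=60$ has no solution with $0\le i\le3$, $0\le j\le2$, $0\le k\le4$, as one sees modulo $4$, $3$ and $5$.

For $r\ge1$ define the lattice point

$$x=a(w(B+f))+a(w(P))-a(w(P+f))+2a(w(\emptyset))+r\sum_ea(w(P_e)).$$

Let $c$ be the number of chords and $p=rc$. Then $x$ has sum $(p+3)L$, its chords form the multiset $B+r\sum_eP_e$, and $\partial x=(p+2)(e_0-e_{-1})$.

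*The point $x$ is not in the semigroup.* Among $p+3$ words with counts $x$, at least $p+1$ would go from $0$ to $-1$. The chords of $x$ would thus contain $p+1$ disjoint submultisets of size $60$.

Deleting one pair $P_e$ lowers the number of such submultisets by at most one. This is clear if at most one of them meets the pair. Otherwise, merge the two which meet it and delete the pair, leaving size $60$. After deleting all $p$ pairs we obtain a submultiset of $B$ of size $60$, a contradiction.

*The point $x$ is interior.* The cone is full-dimensional [11, Proposition 3.6], and $\mathbf 1$ is a positive multiple of the sum of all columns. It therefore suffices to show that $x-\varepsilon\mathbf 1\in C^T$ for small $\varepsilon>0$.

Give each $w(P_e)$ weight $r-\varepsilon$. Take the three words $w(Y)$ in which $Y$ consists of four, three and five copies of the chosen chords of sizes $15$, $20$ and $12$, respectively. Give them weights $\frac34\rho$, $\frac23\rho$ and $\frac45\rho$, where $\frac{133}{60}\rho=2+c\varepsilon$. For small $\varepsilon$ we have $\rho<1$. All these words go from $0$ to $-1$, and their total weight is $p+2$.

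Each chord $e$ has an unused amount $d_e\ge0$ in $x-\varepsilon\mathbf 1$, and $\sum d_e\le10+2c\varepsilon$. Give weight $d_e/S$ to the closed word with $S$ copies of $e$. Finally, use $w(\emptyset)$ to bring the total weight of the closed words up to $1-\varepsilon|E|/L$. The resulting counts agree with $x-\varepsilon\mathbf 1$ on the chords, under $\partial$, and in their sum. Hence they equal it.

All entries of $x$ tend to infinity with $r$. ∎

## 5 Moves of degree two

We now round a path between two samples rather than a single point. The first lemma is a path version of Lemma 3.1. Its use of vertices with few fractional coordinates follows the proof of the Steinitz lemma in [8].

**Lemma 5.1.** *Let $\varphi_1,\dots,\varphi_n\in\mathbb R^d$ have $\ell_1$-norm at most $t$. There is a sequence of subsets $F\subset[n]$, leading from $\emptyset$ to $[n]$ and changing one element at a time, along which*

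$$\Big\|\sum_{i\in F}\varphi_i-\frac{|F|}{n}\sum_{i=1}^n\varphi_i\Big\|_\infty=O(t\log(d+1)).$$

*Proof.* Subtract the mean from each vector. The vectors now sum to zero and have norm at most $2t$. Call $\|\sum_{i\in F}\varphi_i\|_\infty$ the error of $F$.

The all-zeros and all-ones vectors are vertices of the polytope $\{\mu\in[0,1]^n:\sum\mu_i\varphi_i=0\}$. Join them by a path of edges. On each edge, all but at most $d+1$ coordinates are constantly $0$ or constantly $1$. Round each vertex of the path by Lemma 3.1, placing $\varphi_i$ in a class with a zero vector of weight $1-\mu_i$. This gives subsets of error at most $4t$, and consecutive ones differ in at most $d+1$ elements.

Suppose that $F$ and $F'$ differ in $r\ge2$ elements. Apply Lemma 3.1 to the vectors $\varphi_i$ for $i\in F'\setminus F$ and $-\varphi_i$ for $i\in F\setminus F'$, in one class, with all weights $\lfloor r/2\rfloor/r$. We obtain a subset which differs from each of $F,F'$ in at most $\lceil r/2\rceil$ elements. Its error exceeds the larger of theirs by at most $4t$. After $\lceil\log(d+1)\rceil$ rounds of such subdivisions, consecutive subsets differ in at most one element. ∎

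**Lemma 5.2.** *Let $U=(u_i)$ and $V=(v_i)$ be $n$-tuples of $\ell$-walks, and let $x\in\mathbb R^E$ satisfy $a(U),a(V)\le x$. Cut all these walks, at the same times, into at most three pieces. There are a sequence of subsets $F$, leading from $\emptyset$ to $[n]$ and changing one element at a time, and tuples $W_F$ of $\ell$-walks with $W_\emptyset=U$ and $W_{[n]}=V$, such that:*

1. *The $i$-th walk of $W_F$ agrees with $v_i$ if $i\in F$, and with $u_i$ otherwise, at the ends of every piece and throughout every piece with at most three steps.*
2. *$a(W_F)\le x+O(\log(S\ell))$.*
3. *With $\lambda=|F|/n$, the vector $\alpha(W_F)$ differs from $(1-\lambda)\alpha(U)+\lambda\alpha(V)$ by $O(\log S)$ in each coordinate, and likewise for $\beta$.*

*Proof.* The pieces of $U$ in a given position form a multiset $\nu$, and so do those of $V$. Let $\varphi_i$ list, in separate blocks, the vectors $\psi_\nu$ of the at most six pieces of $u_i$ and $v_i$, and the unit vectors of their four endpoints. Apply Lemma 5.1 with $t=40$ and $d=O(S^2)$.

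Let $0<\lambda<1$. In each position, the pieces of the $v_i$ with $i\in F$ are $O(\log S)$-close to the corresponding $\lambda\nu$. Similarly, the pieces of the $u_i$ with $i\notin F$ are $O(\log S)$-close to the corresponding $(1-\lambda)\nu$. Apply Proposition 3.4 to each of these multisets and reassemble the walks. The counts are at most $(1-\lambda)a(U)+\lambda a(V)+O(\log(S\ell))$. The endpoint blocks give the third assertion. ∎

**Proposition 5.3.** *Let $U,V$ be $n$-tuples of $\ell$-walks with $a(U),a(V)\le x$, where $u_i$ and $v_i$ have the same endpoints for every $i$. One can pass from $U$ to $V$ by replacing one walk at a time with an $\ell$-walk having the same endpoints, keeping the counts at most*

$$x+O(\log(2\ell)\log(S\ell)).$$

*Proof.* For $\ell\le3$, Lemma 5.2 with no cuts gives the required sequence.

For $\ell\ge4$, apply Lemma 5.2 to the two halves and, if $\ell$ is odd, the middle transition. Suppose that consecutive subsets $F,F'$ differ in $i$. In the $i$-th walk of $W_F$, redirect the inner ends of both halves and change the middle transition to agree with $W_{F'}$. This introduces at most five transitions.

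The resulting tuple and $W_{F'}$ have the same middle transitions, and their $2n$ halves have the same endpoints. Connect the halves by induction, using the bound $x+O(\log(S\ell))$ minus the counts of the middle transitions. Replacing one half changes only one walk. Each of the at most $\log(2\ell)$ levels of the induction adds $O(\log(S\ell))$ to the bound. ∎

**Theorem 5.4.** *There is an absolute constant $C$ such that the following holds in each of the four THMC models. Let $w^*$ be a word containing every allowed transition at least $C\log^2T$ times. If $U$ and $V$ lie in the same fiber, then $U+w^*$ and $V+w^*$ are connected by moves of degree at most two. Consequently,*

$$I=(J:p_{w^*}).$$

*Such a word exists whenever $T\ge C'S^2\log^2S$, for an absolute constant $C'$.*

*Proof.* Since $w^*$ contains every transition, $L\ge|E|\ge2S$. List $U$ and $V$ as $n$-tuples, and put $x=a(U)=a(V)$.

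*Step 1: a path near the fiber.* Apply Lemma 5.2 with no cuts. When consecutive subsets $F,F'$ differ in $i$, redirect the $i$-th word of $W_F$ to the endpoints it has in $W_{F'}$. Then pass to $W_{F'}$ by Proposition 5.3. We obtain tuples

$$U=W^0,\ W^1,\ \dots,\ W^r=V,\qquad a(W^k)\le x+O(\log^2T),$$

in which consecutive tuples differ in one word.

Each $W^k$ has the endpoints of some $W_F$. The interpolated start and end vectors in Lemma 5.2 differ by $\partial x$, so Lemma 2.2 applies to them. Hence, by redirecting $O(S\log S)$ words of $W^k$, we get a tuple $Z^k$ with $\partial a(Z^k)=\partial x$. With initial parameters we also have $\alpha(Z^k)=\alpha(U)$. By Lemma 3.2, the connectors of $Z^k$ add $O(\log S)$ to the counts. We take $Z^0=U$ and $Z^r=V$.

*Step 2: the reserve.* Every $n$-tuple $Z$ used below satisfies

$$a(Z)\le x+O(\log^2T).\tag{5.1}$$

For large enough $C$, the vector $R(Z)=a(w^*)+x-a(Z)$ is therefore positive. Its sum is $L$. Whenever $\partial R(Z)=e_s-e_t$, Lemma 2.1 provides a word from $s$ to $t$ with counts $R(Z)$. We call it a *reserve* for $Z$.

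Give each $Z^k$ a reserve with the endpoints of $w^*$, taking $w^*$ itself for $k=0$ and $k=r$. Together with its reserve, $Z^k$ lies in the fiber of $U+w^*$. It remains to connect consecutive ones.

*Step 3: exchanging endpoints.* The tuples $Z^k$ and $Z^{k+1}$ agree outside a set $B$ of $O(S\log S)$ indices. For $i\in B$, we may redirect the $i$-th word to start at the first state of the reserve, and choose a new reserve starting at the former first state of that word. This is a move of degree at most two. Last states can be exchanged in the same way. These moves permute the first states, and independently the last states, arbitrarily among the reserve and the words indexed by $B$.

With initial parameters, this suffices to reach the endpoints of $Z^{k+1}$ and its reserve. Without them, let $\alpha,\beta$ be the current start and end vectors of these $|B|+1$ words, and let $\alpha',\beta'$ be the desired ones. We have $\alpha-\beta=\alpha'-\beta'$. If $\alpha\ne\alpha'$, choose $s,t$ with $\alpha_s>\alpha'_s$ and $\alpha_t<\alpha'_t$. Then also $\beta_s>\beta'_s$. Permute the endpoints so that the reserve starts and ends at $s$. It visits every state, so a move of degree one rotates it to start and end at $t$. This decreases $\|\alpha-\alpha'\|_1$. Repeating, we again reach the desired endpoints.

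Now replace the words indexed by $B$ with those of $Z^{k+1}$, one at a time, changing the reserve at each step. Each replacement is a move of degree at most two.

We check (5.1). Every tuple in this step arises from $W^k$ or $W^{k+1}$ by substituting connectors at the ends of words. They belong to three families: those of $Z^k$, those of $Z^{k+1}$, and at most $2|B|$ current connectors from the exchanges. Choosing the last family by Lemma 3.2, each family adds $O(\log S)$.

Thus $p_{w^*}I\subset J$. Conversely, $(J:p_{w^*})\subset I$, because $I$ is prime and does not contain $p_{w^*}$. The existence of $w^*$ follows from an Euler tour of $E$, as in Theorem 4.2. ∎

**Example 5.5.** The extra word cannot be omitted in general, even for arbitrarily large $T$. Let $S\ge28$, let $L\ge S^2$ be a multiple of $S$, and define shifts and the words $w(Y)$ as in Proposition 4.3. Fix one chord of each shift $5,\dots,13$, and arrange the shifts in the magic square

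$$\begin{pmatrix}6&11&10\\13&9&5\\8&7&12\end{pmatrix}.$$

The rows give three words from $0$ to $27$, and the columns give three other words in the same fiber. A move on two of the row words must split their six shifts into two sets of sum $27$. Both sets must be triples. The triples of sum $27$ are the rows, columns and diagonals, and only the two given rows lie among these six shifts. So moves of degree at most two never lead from the rows to the columns, and $J\ne I$.

## 6 Discussion

For the model without initial parameters, Theorem 4.1 places the semigroup between the lattice points of two translates of one cone. No list of facets is needed to use it. Membership in $C^T$ is a linear program in $O(S^2T)$ variables, namely the weights of the transitions at each time.

Theorem 5.4 does not bound the Markov degree of $I$. It does give an irreducible sampler for every fiber when a suitable $w^*$ exists. Append $w^*$ to the ordered sample, run a symmetric chain which allows all moves on pairs of words, and record the states in which the appended word equals $w^*$. The recorded chain has the uniform distribution on the ordered samples of the original fiber as its stationary law, and this is the required conditional distribution. We make no claim about its mixing time or about how often states are recorded.

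Our constants are large, and Proposition 4.3 shows only that the margin must be positive. We do not know whether the logarithms are necessary. In our proof they come from paying for the repair at each scale separately, which suggests the following.

**Conjecture 6.1.** *Theorem 4.1 holds with $\kappa$ replaced by an absolute constant.*

## References

1. Aliev, I., Henk, M.: Feasibility of integer knapsacks. SIAM J. Optim. 20 (2010)
2. Beck, J., Fiala, T.: "Integer-making" theorems. Discrete Appl. Math. 3 (1981)
3. Bruns, W., Gubeladze, J.: Rectangular simplicial semigroups. In: Commutative Algebra, Algebraic Geometry, and Computational Methods. Springer (1999)
4. Diaconis, P., Eisenbud, D., Sturmfels, B.: Lattice walks and primary decomposition. In: Mathematical Essays in Honor of Gian-Carlo Rota. Birkhäuser (1998)
5. Diaconis, P., Sturmfels, B.: Algebraic algorithms for sampling from conditional distributions. Ann. Statist. 26 (1998)
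6. Gasbarra, D., Kubjas, K., Kulathinal, S., Kushnerchuk, N., Mohammadi, F., Sebag, E.: Discrete-time, discrete-state multistate Markov models from the perspective of algebraic statistics. arXiv:2602.09619
7. Gomory, R.E.: Some polyhedra related to combinatorial problems. Linear Algebra Appl. 2 (1969)
8. Grinberg, V.S., Sevast'yanov, S.V.: Value of the Steinitz constant. Funct. Anal. Appl. 14 (1980)
9. Hara, H., Takemura, A.: A Markov basis for two-state toric homogeneous Markov chain model without initial parameters. J. Japan Statist. Soc. 41 (2011)
10. Haws, D., Martín del Campo, A., Takemura, A., Yoshida, R.: Markov degree of the three-state toric homogeneous Markov chain model. Beitr. Algebra Geom. 55 (2014); arXiv:1204.3070
11. Haws, D., Martín del Campo, A., Yoshida, R.: Degree bounds for a minimal Markov basis for the three-state toric homogeneous Markov chain model. arXiv:1108.0481
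12. Karmarkar, N., Karp, R.M.: An efficient approximation scheme for the one-dimensional bin-packing problem. Proc. 23rd FOCS (1982)
13. Karp, R.M., Leighton, F.T., Rivest, R.L., Thompson, C.D., Vazirani, U.V., Vazirani, V.V.: Global wire routing in two-dimensional arrays. Algorithmica 2 (1987)
14. Khovanskii, A.G.: Newton polyhedron, Hilbert polynomial, and sums of finite sets. Funct. Anal. Appl. 26 (1992)
15. Kuo, E.H.: Viterbi sequences and polytopes. J. Symbolic Comput. 41 (2006)
16. Martín del Campo, A., Cepeda, S., Uhler, C.: Exact goodness-of-fit testing for the Ising model. arXiv:1410.1242
17. Norén, P.: The three-state toric homogeneous Markov chain model has Markov degree two. arXiv:1207.0077
18. Takemura, A., Hara, H.: Markov chain Monte Carlo test of toric homogeneous Markov chains. Stat. Methodol. 9 (2012)
19. Takemura, A., Yoshida, R.: A generalization of the integer linear infeasibility problem. Discrete Optim. 5 (2008)
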